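# A short proof and a correction of the Berry-Esseen bound for a weighted kernel estimator with LNQD linear process errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ding, Chen and Li stated a Berry-Esseen bound for the weighted kernel regression estimator when the errors form a linear process with stationary LNQD innovations. Under their assumptions, read as their proof uses them, we give a short proof of a bound with one additional term: the covariance between the positively and the negatively weighted innovations. Their bound follows if the kernel and the filter are nonnegative. It follows for arbitrary signs if the design is equally spaced and the kernel has bounded variation, or if the innovations are negatively associated. A counterexample shows that their bound is false without some further restriction.

**MSC:** 60F05; 62G08

**Keywords:** weighted kernel estimator; LNQD sequence; Berry-Esseen bound; linear process

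## 1 Introduction

Consider the fixed design regression model

$$Y_i=g(t_i)+\varepsilon_i\quad(1\le i\le n),\qquad 0=t_0\le t_1\le\dots\le t_n\le1, \tag{1.1}$$

and the estimator of Priestley and Chao [1],

$$g_n(t)=\sum_{i=1}^n w_iY_i,\qquad w_i=\frac{t_i-t_{i-1}}{h_n}K\Big(\frac{t-t_i}{h_n}\Big). \tag{1.2}$$

The errors will be a linear process whose innovations are dependent in the following sense.

**Definition 1.1** ([2]) A pair $(X,Y)$ is negative quadrant dependent (NQD) if, for all $x,y$,
$$H(x,y):=P(X>x,Y>y)-P(X>x)P(Y>y)\le0.$$

**Definition 1.2** ([3]) A family of random variables is linearly negative quadrant dependent (LNQD) if any two nonnegative linear combinations over disjoint index sets are NQD.

Wang and Zhang [4] obtained Berry-Esseen estimates for sums of LNQD variables. Liang and Li [5] treated regression with linear process errors and negatively associated innovations. Ding, Chen and Li [6, Theorem 2.1] stated the bound (2.1) below for LNQD innovations. They truncate the linear process, remove small blocks and a remainder, replace the big blocks by independent copies, and combine the classical Berry-Esseen theorem with a concentration estimate. El Alem *et al.* [7] use the same blocking scheme for a wider dependence class.

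Our proof needs none of these steps. We cut the untruncated sum into adjacent blocks and estimate its characteristic function directly, quoting only Hoeffding's identity and Esseen's smoothing inequality. The ingredients have earlier sources. Factorizing over adjacent blocks is due to Newman [3, 8], and Wood [9] made it quantitative for associated sequences. Treating a linear process as one weighted sum of innovations is as in Peligrad and Utev [10]. The moment estimate adapts the martingale argument of Pinelis [11] and Rio [12]. Small blocks are replaced by the standard device of averaging over translates of a grid.

The theorem of [6] cannot be proved in its stated generality, because it is false. Lemma 3.8 of [6] treats the block sums as LNQD, which Definition 1.2 does not justify when the coefficients have both signs. We prove a corrected bound for all signs and recover the stated bound when this problem does not arise. We then show by example that a correction is necessary.

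Throughout, $C$ and $c$ are positive constants that may change from line to line and do not depend on $n,p,q$. Section 2 states the results. Sections 3 and 4 contain the whole proof of the bound. Section 5, which is independent of that proof, gives the counterexample.

## 2 Assumptions and main results

Fix $t\in[0,1]$, and write $\delta_n=\max_i(t_i-t_{i-1})$, $\rho_n^2=\operatorname{Var}g_n(t)>0$,

$$U_n=\rho_n^{-1}\{g_n(t)-Eg_n(t)\},\qquad \Delta_n=\sup_y|P(U_n\le y)-\Phi(y)|.$$

The assumptions of [6] are the following.

**(A1)** $\varepsilon_j=\sum_{k\in\mathbf Z}a_ke_{j-k}$ with $\sum|a_k|<\infty$. The sequence $\{e_j\}$ is strictly stationary and LNQD, $Ee_0=0$, and $E|e_0|^r<\infty$ for some $r>2$. With $\gamma_k=|\operatorname{Cov}(e_0,e_k)|$ and $V(q)=\sum_{|k|\ge q}\gamma_k$, we have $V(1)<\infty$.

**(A2)** $g$ and $K$ are Lipschitz of orders $\alpha>0$ and $\beta>0$. The kernel $K$ is bounded and integrable, with $\int K=1$.

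**(A3)** $h_n\to0$, $\delta_n\to0$, $h_n^{-1}\{(\delta_n/h_n)^\beta+\delta_n^\alpha\}\to0$, and $\delta_n/h_n=O(n^{-\theta})$ for some $\theta>0$.

**(A4)** $\max_i|w_i|=O(\rho_n^2)$ and $\rho_n^2=O(\delta_n/h_n)$.

**(A5)** The positive integers $p,q$ satisfy $p+q\le3n$ and $q/p\to0$, and the following quantities tend to zero:
$$\xi_{1n}=n^{1-\theta}q/p,\quad \xi_{2n}=pn^{-\theta},\quad \xi_{3n}=n\Big(\sum_{|j|>n}|a_j|\Big)^2,\quad \xi_{4n}=\xi_{2n}^{r/2-1}.$$

**Remark 2.1** In three places we follow the proofs in [6] rather than the printed assumptions. The index $k-j$ printed in (A1) becomes $j-k$, which only reverses time. The coefficient $V$ is printed with the $\varepsilon_j$ but used with the $e_j$; see (3.2) there. Condition (A4) is printed without the absolute value but used with it. Our counterexample is valid under either reading.

Theorem 2.1 of [6] asserts that (A1)-(A5) imply

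$$\Delta_n\le C\{\xi_{1n}^{1/3}+\xi_{2n}^{1/3}+\xi_{3n}^{1/3}+\xi_{4n}+V^{1/3}(q)\}. \tag{2.1}$$

Put $w_i=0$ for $i\notin[1,n]$ and $c_j=\rho_n^{-1}\sum_iw_ia_{i-j}$. Then $U_n=\sum_jc_je_j$. Define

$$\kappa_n=\Big|\operatorname{Cov}\Big(\sum_jc_j^+e_j,\ \sum_jc_j^-e_j\Big)\Big|.$$

**Theorem 2.1** *Under (A1)-(A4), for all positive integers $p,q$,*

$$\Delta_n\le C\Big\{\big(q/p+V(q)+\kappa_n\big)^{1/3}+\xi_{2n}^{\min(r,3)/2-1}\Big\}.$$

**Corollary 2.1** *Under (A1)-(A5), the bound (2.1) holds with $\kappa_n$ in place of $\xi_{3n}$. It holds as stated, and even without $\xi_{3n}$, in each of the following cases:*

*(a) the $c_j$ have one sign, as when $K\ge0$ and all $a_k\ge0$;*

*(b) $\sum_i|w_{i+1}-w_i|=O(n^{-\theta})$, as when $t_i=i/n$ and $K$ has bounded variation;*

*(c) $\{e_j\}$ is negatively associated, that is, coordinatewise nondecreasing functions of disjoint subfamilies have nonpositive covariance.*

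*Cases (b) and (c) allow arbitrary signs of $K$ and of the $a_k$.*

**Theorem 2.2** *There is a model satisfying (A1)-(A5), with $K\ge0$, $\varepsilon_j=e_j-e_{j-1}$, $r=3$ and $t=1/2$, in which the right side of (2.1) is $O(n^{-1/10})$ but $\Delta_n\ge n^{-1/100}$ for all large $n$.*

## 3 Some preliminary lemmas

The first two lemmas are classical.

**Lemma 3.1** (Hoeffding's identity; see [2, 3]) *Let $f_1,f_2$ be $C^1$ functions. Suppose either that they are monotone and $f_1(X)$, $f_2(Y)$ and their product are integrable, or that they have bounded derivatives and $X,Y\in L^2$. Then*
$$\operatorname{Cov}(f_1(X),f_2(Y))=\iint f_1'(x)f_2'(y)H(x,y)\,dx\,dy.$$

For an NQD pair we have $H\le0$ and $\iint|H|=|\operatorname{Cov}(X,Y)|$. Hence increasing functions of $X$ and $Y$ have nonpositive covariance, and

$$|Ee^{iu(X\pm Y)}-Ee^{iuX}Ee^{\pm iuY}|\le u^2|\operatorname{Cov}(X,Y)|. \tag{3.1}$$

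**Lemma 3.2** (Esseen's smoothing inequality; see [13, Chapter 5]) *For every random variable $U$ and every $T>0$,*
$$\sup_y|P(U\le y)-\Phi(y)|\le C\int_{-T}^T\frac{|Ee^{iuU}-e^{-u^2/2}|}{|u|}\,du+\frac CT.$$

**Lemma 3.3** *Under (A1), for finitely many $b_j\ge0$,*
$$\Big\|\sum b_je_j\Big\|_r^2\le(r-1)\|e_0\|_r^2\sum b_j^2.$$

*Proof of Lemma 3.3* Let $S$ be a partial sum, $X$ the next term, and $\psi(s)=\|S+sX\|_r^2$. The pair $(S,X)$ is NQD and $EX=0$, so $E(|S|^{r-2}SX)\le0$. Thus $\psi'(0)\le0$. Concavity of $x^{2/r}$ and Hölder's inequality give

$$\psi''(s)\le2(r-1)\|S+sX\|_r^{2-r}E(|S+sX|^{r-2}X^2)\le2(r-1)\|X\|_r^2.$$

(If $\psi$ has a zero, then $S$ is a multiple of $X$ and $\psi''=2\|X\|_r^2$.) Hence $\psi(1)\le\psi(0)+(r-1)\|X\|_r^2$, and induction finishes the proof. □

**Lemma 3.4** *Under (A1)-(A4), $\sum_jc_j^2\le C$ and $\sup_jc_j^2\le Cn^{-\theta}$.*

*Proof of Lemma 3.4* Comparing a Riemann sum with its integral gives
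$$\sum|w_i|\le\int|K|+Ch_n^{-1}(\delta_n/h_n)^\beta\le C.$$
By Young's convolution inequality and (A4), $\sum c_j^2\le C\rho_n^{-2}\sum w_i^2\le C\sum|w_i|\le C$. Also $c_j^2\le C\rho_n^{-2}\max w_i^2\le C\rho_n^2\le Cn^{-\theta}$. □

## 4 Proofs of the main results

*Proof of Theorem 2.1* We may assume that $r\le3$ and $\xi:=\xi_{2n}\le1$. Since $\sum|c_j|<\infty$, all series below converge in $L^r$, and the inequalities for finite sums pass to the limit.

Cut $\mathbf Z$ into consecutive intervals of length $p$, and divide each interval into two *cells* according to the sign of $c_j$. Let $D$ be the sum of $|c_jc_l|\gamma_{l-j}$ over the pairs $j<l$ in different cells. Pairs of opposite signs contribute $\kappa_n$. A pair at distance $k$ is separated by a fraction $\min(k/p,1)$ of the $p$ translates of the grid. So, for some translate,

$$D\le\kappa_n+\sum_{k\ge1}\min(k/p,1)\gamma_k\sum_j|c_jc_{j+k}|\le\kappa_n+C\{q/p+V(q)\}. \tag{4.1}$$

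Fix this translate. We may assume that $D\le1/4$.

Let $z_v$ and $b_v$ be the sums of $c_je_j$ and of $c_j^2$ over cell $v$. Put $\sigma_v^2=Ez_v^2$ and $s^2=\sum\sigma_v^2$. Use (3.1) once to separate the positive cells from the negative cells, and then within each group to detach the cells one at a time. Each pair counted in $D$ occurs once. Together with $EU_n^2=1$, this gives

$$\Big|Ee^{iuU_n}-\prod_vEe^{iuz_v}\Big|\le Du^2,\qquad |s^2-1|\le2D. \tag{4.2}$$

By Lemmas 3.3 and 3.4, $\sigma_v^2\le\|z_v\|_r^2\le Cb_v\le C\xi$ and $\sum b_v\le C$. Let $|u|\le c_*\xi^{-1/2}$, where $c_*>0$ is a small constant. Taylor's formula shows that both $Ee^{iuz_v}$ and $e^{-\sigma_v^2u^2/2}$ equal $1-\sigma_v^2u^2/2+O(|u|^rb_v^{r/2})$. Therefore

$$Ee^{iuz_v}=e^{-\sigma_v^2u^2/2}(1+\eta_v),\qquad \eta:=\sum_v|\eta_v|\le C|u|^r\xi^{r/2-1}\le u^2/8.$$

Now $|\prod(1+\eta_v)-1|\le\eta e^\eta$, $s^2\ge1/2$, and $|e^{-s^2u^2/2}-e^{-u^2/2}|\le Du^2$. Hence (4.2) yields

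$$|Ee^{iuU_n}-e^{-u^2/2}|\le2Du^2+C\xi^{r/2-1}|u|^re^{-u^2/8}.$$

Lemma 3.2 with $T=\min(D^{-1/3},c_*\xi^{-1/2})$ gives $\Delta_n\le C(D^{1/3}+\xi^{r/2-1})$. The theorem follows from (4.1). □

*Proof of Corollary 2.1* We have
$$1=EU_n^2\le C\sum c_j^2\le C\rho_n^{-2}\sum w_i^2\le Cn^{1-\theta},$$
so $q/p\le C\xi_{1n}$. The last term in Theorem 2.1 is at most $\xi_{2n}^{1/3}+\xi_{4n}$. This proves the first assertion, and also (a), where $\kappa_n=0$.

In case (b), Young's inequality and (A4) give
$$\sum_j(c_jc_{j+k})^-\le\sum_j(c_j-c_{j+k})^2\le C\sum_i|w_i-w_{i+k}|\le Ckn^{-\theta}.$$
Use this for $k<q$, and Lemma 3.4 for $k\ge q$. Then $\kappa_n\le C\{qn^{-\theta}+V(q)\}\le C\{\xi_{2n}+V(q)\}$.

In case (c), take whole intervals as cells, so that $\kappa_n$ disappears from (4.1). Let $z,z'$ be sums of $c_je_j$ over disjoint sets, and let $\bar z,\bar z'$ be the corresponding sums of $|c_j|e_j$. For real 1-Lipschitz $f_1,f_2$, the variables $\bar z\pm f_1(z)$ and $\bar z'\pm f_2(z')$ are nondecreasing in each $e_j$. Adding the resulting covariance inequalities in pairs, as in [3], gives
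$$|\operatorname{Cov}(f_1(z),f_2(z'))|\le-\operatorname{Cov}(\bar z,\bar z').$$
So (4.2) holds with $4Du^2$ in place of $Du^2$. Lemma 3.3, applied to each sign separately, still gives $\|z_v\|_r^2\le Cb_v$. The rest of the proof is unchanged. □

**Remark 4.1** The argument of [6] uses the coefficients $c_j'$ obtained by deleting the $a_k$ with $|k|>n$. Definition 1.2 makes its big blocks LNQD when the $c_j'$ have one sign on those blocks, which omit only $O(p+nq/p)$ indices of the support of $c'$. In that situation
$$\kappa_n\le C\|c-c'\|_{\ell^2}+Cn^{-\theta}(p+nq/p)\le C(\xi_{1n}+\xi_{2n}+\xi_{3n}),$$
because $\|c-c'\|_{\ell^2}\le C(\xi_{3n}/n)^{1/2}$ and $1/n\le C\xi_{2n}$. Thus Corollary 2.1 gives (2.1) in that situation too.

## 5 A counterexample

The LNQD property survives mixing of laws that agree on all nonnegative linear combinations. Such laws need not coincide; see [14] for this classical phenomenon. We construct LNQD laws that agree in this way but differ on an alternating sum.

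We use two facts from [2]. A sum of independent NQD pairs is NQD, so a sum of independent LNQD families is LNQD. Also, a positive smooth density on $\mathbf R^2$ is NQD if the mixed derivative of its logarithm is nonpositive.

Below, $N$ is a large integer, constants do not depend on $N$, and hats denote Fourier transforms. For a signed measure on $\mathbf R^2$, put $\|\mu\|=\int(1+|y|)^{12}\,d|\mu|$. A *projection* of a measure on $\mathbf R^{2N}$ is its image under $x\mapsto(u\cdot x,v\cdot x)$, where $u,v\ge0$ have disjoint supports and each has largest entry 1.

Let $F$ be the law of $N^{-4}(\Theta+b-b')$ on $\mathbf R^{2N}$, where the three vectors are independent. The coordinates of $\Theta$ are i.i.d. with density $2(1+|x|)^{-5}$, and $b,b'$ are uniformly chosen standard basis vectors. This density is a mixture of Laplace densities, so $\hat F\ge0$.

**Lemma 5.1** *Let $M$ be a law on $\mathbf R^{2N}$, with $N$ large. Suppose that for each projection $\mu'$ of $M$ there is an NQD law $\mu$ with $\|\mu\|\le N^7$ and $\|\mu'-\mu\|\le N^{-110}$. Then $M*F$ is LNQD.*

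*Proof of Lemma 5.1* Fix $u,v$. The variables $u\cdot b'$ and $v\cdot b'$ are nonnegative with product zero. So they are NQD, as are their negatives, and we may omit $b'$.

The variables $N^{-4}u\cdot\Theta$ and $N^{-4}v\cdot\Theta$ are independent. Their densities $\psi_1,\psi_2$ satisfy
$$N^{-20}(1+|x|)^{-5}\le\frac{\psi_i(s-x)}{\psi_i(s)}\le N^{20}(1+|x|)^5,$$
because this holds for a summand with coefficient 1 and is preserved by convolution. Fix thresholds $s_1,s_2$, and put $f_i(x)=\int_0^x\psi_i(s_i-y)\,dy/\psi_i(s_i)$. After integrating out $\Theta$, the required quadrant inequality becomes
$$\operatorname{Cov}\big(f_1(S+N^{-4}u\cdot b),\,f_2(T+N^{-4}v\cdot b)\big)\le0,\qquad (S,T)\sim\mu'. \tag{5.1}$$

First let $(S,T)\sim\mu$, and condition on $(S,T)$. The conditional means are increasing in $S$ and in $T$ respectively, so their covariance is nonpositive. The increments of $f_1$ and $f_2$ caused by $b$ are nonnegative with product zero. The conditional covariance is therefore minus the product of their means. Each of these means is at least $cN^{-30}$ on $\{|S|,|T|\le N\}$, an event of probability at least $1/2$. So the covariance in (5.1) is at most $-cN^{-60}$ under $\mu$.

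Since $|f_i(x)|\le N^{20}(1+|x|)^6$, replacing $\mu$ by $\mu'$ changes it by at most $CN^{47}\|\mu'-\mu\|\le CN^{-63}$. This proves (5.1). □

Let $A_j,B_j$ be independent centered normal variables with variances 1 and 2. Let $\Gamma$ be the law of $G=(A_j+B_j,A_j-B_j)_{j=1}^N$. It is LNQD, since it consists of independent, negatively correlated normal pairs. Put
$$Z=(2N)^{-1/2}\sum_{j=1}^N(-1)^jB_j,\qquad \lambda^2=5000\log N.$$

**Lemma 5.2** *For large $N$ there are symmetric LNQD laws $J_N,Q_N$ on $\mathbf R^{2N}$ with the following properties.*

1. *$\int\|x\|_{\ell^1}^3\,dJ_N\le N^{-6}$.*
2. *Each nonnegative linear combination has the same law under $Q_N$ as under $\Gamma*J_N$.*
3. *$\hat Q_N\ge\hat\Gamma\hat J_N\ge0$. If, for one choice of sign, $d:=\operatorname{Var}(x\cdot G\mp\lambda Z)\le\lambda^2/16$, then $\hat Q_N(x)\ge\frac12\lambda^{-3}e^{-d/2}\hat J_N(x)$.*

*Proof of Lemma 5.2* Put $Z'=N^{-1/2}\sum A_j$, and write $G=Zd_1+Z'd_2+G^\perp$ with $G^\perp$ independent of $(Z,Z')$. The entries of $d_1$ are $\pm\sqrt{2/N}$, and those of $d_2$ are $1/\sqrt N$. Let $\Lambda$ be the law of $y_1d_1+y_2d_2$, where $y\in\mathbf R^2$ has density proportional to $(1+|y|)^{-15}$. Set
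$$J^0=(1-N^{-125})\delta_0+N^{-125}\Lambda,\qquad J_N=J^0*F,$$
where $\delta_0$ is the point mass at the origin. Minkowski's inequality gives (1). Lemma 5.1 with $\mu=\delta_0$ shows that $J_N$ is LNQD.

Let $\phi$ be the standard normal density on $\mathbf R^2$. Fix a smooth even $\chi:\mathbf R^2\to[0,1]$ equal to 1 on $|y|\le1/4$ and to 0 on $|y|\ge1/2$. Define $\phi_\lambda$ by $\hat\phi_\lambda(y)=e^{-|y|^2/2}\chi(y/\lambda)$. The derivatives of $\hat\phi-\hat\phi_\lambda$ of order at most 16 have $L^1$ norm $O(e^{-\lambda^2/40})$. Hence
$$|\phi_\lambda(y)-\phi(y)|\le CN^{-125}(1+|y|)^{-15}. \tag{5.2}$$

Obtain a signed measure $\nu$ from $\Gamma$ by replacing the density $\phi$ of $(Z,Z')$ with $\lambda^{-3}\phi_\lambda(y)\cos\lambda y_1$. Then
$$\hat\nu(x)=\frac1{2\lambda^3}\sum_\pm\chi\Big(\frac{(x\cdot d_1\mp\lambda,\ x\cdot d_2)}{\lambda}\Big)e^{-\operatorname{Var}(x\cdot G\mp\lambda Z)/2}\ge0. \tag{5.3}$$
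For $x\ge0$ we have $|x\cdot d_1|\le\sqrt2\,x\cdot d_2$. Both arguments of $\chi$ then have length at least $1/\sqrt3$, so $\hat\nu(x)=0$. In particular, $\nu$ has total mass zero.

Under $\Gamma*J^0$, the density of $(Z,Z')$ is at least $\phi(y)/2+cN^{-125}(1+|y|)^{-15}$. By (5.2), $Q^0=\Gamma*J^0+\nu$ is therefore a probability law for large $N$. Set $Q_N=Q^0*F$. Property (2) holds because $\hat\nu(x)=0$ for $x\ge0$. Property (3) follows from (5.3), $\hat F\ge0$ and $0\le\hat J^0\le1$.

It remains to check that Lemma 5.1 applies to $Q^0$. Let $(S,T)=(u\cdot G,v\cdot G)$ have law $\mu_0$, so that $\|\mu_0\|\le CN^6$. By (5.2), the projection of $Q^0$ is within $CN^{12-125}$ of that of $(1+\lambda^{-3}\cos\lambda Z)\Gamma$. The latter projection is
$$\mu_1=(1+\lambda^{-3}e^{-\lambda^2\omega/2}\cos\lambda\ell)\,\mu_0,$$
where $\ell(S,T)=E(Z\mid S,T)$ and $\omega=\operatorname{Var}(Z\mid S,T)$.

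For the following calculation, standardize $S,T$ and write $-\tau$ for their correlation, so that $0\le\tau<1$. Let $S_A,T_A$ be their parts involving the $A_j$. Since $u,v$ are nonnegative with disjoint supports,
$$\operatorname{Var}S_A\ge1/3,\qquad \operatorname{Var}T_A\ge1/3,\qquad \operatorname{Cov}(S_A,T_A)=\tau.$$

If $\tau\le1/6$, the $A_j$ carry at least the fraction $(1/3-\tau)/(1+\tau)\ge1/7$ of the variance of every linear combination of $S,T$. As $Z$ is independent of the $A_j$, we get $\omega\ge1/7$. Thus $\|\mu_1-\mu_0\|\le CN^{6-125}$, and we take $\mu=\mu_0$.

If $\tau>1/6$, note that $\operatorname{Var}\ell\le1$ bounds both coefficients of $\ell$ by $(1-\tau^2)^{-1/2}$ in absolute value. The mixed derivative of the log density of $\mu_1$ is then at most $(-\tau+2/\lambda)/(1-\tau^2)<0$. We take $\mu$ to be $\mu_1$ divided by its mass $1+\lambda^{-3}e^{-\lambda^2/2}$.

In both cases Lemma 5.1 applies. □

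*Proof of Theorem 2.2* Put $\zeta=10^{-4}$. Choose $m_0$ so large that Lemma 5.2 holds for $N\ge2^{m_0}$ and $\sum_{m\ge m_0}2^{-4m}\le\zeta^2$.

*The innovations.* Start with the independent pairs $(A_j+B_j,A_j-B_j)$, $j\in\mathbf Z$. For each $m\ge m_0$ and each interval $I$ of $2^m$ integers, add an independent noise vector with law $J_{2^m}$ to the pairs indexed by $I$. By Lemma 5.2(1), the sums converge in $L^3$. The resulting array $(X_j,X_j')_{j\in\mathbf Z}$ has a stationary LNQD law $\mathcal P$.

For $m\ge m_0$ and $s$ modulo $2^m$, define $\mathcal P_{m,s}$ as follows. Partition $\mathbf Z$ into intervals $I$ of length $2^m$ with right endpoints congruent to $s$. On each such $I$, replace the sum of the normal block and the noise vector belonging to $I$ by an independent vector with law $Q_{2^m}$.

Each $\mathcal P_{m,s}$ is LNQD and agrees with $\mathcal P$ on all nonnegative linear combinations. Choose $m$ with probability proportional to $m^{-2}$, and then $s$ uniformly. The mixture is stationary. It is LNQD, because the marginals in each quadrant inequality do not depend on $(m,s)$. By polarization, it has the same covariances as $\mathcal P$.

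Under this mixture, put $e_j=X_j+X_{j-1}'$. This sequence is centered, strictly stationary and LNQD, with a finite third moment. For $q\ge2$, only noise vectors of length $2^m\ge q$ contribute to $V(q)$, and by Lemma 5.2(1) each such scale contributes at most $2^{-4m}$. So $V(q)=O(q^{-4})$. The covariance tails of $\varepsilon_j=e_j-e_{j-1}$ obey the same bound.

*The model.* Take $g=0$ and $t=1/2$. Take a compactly supported Lipschitz kernel with $0\le K\le2$, $\int K=1$ and $\|K-1_{[0,1]}\|_{L^2}\le\zeta$. Let $N$ be the power of 2 in $[n^{0.99},2n^{0.99})$, and put
$$h_n=N/n,\qquad t_i=2\lfloor i/2\rfloor/n.$$
With $K_j=K((n/2-2\lceil j/2\rceil)/N)$, we have, for large $n$,
$$\sum_iw_i\varepsilon_i=\sqrt{32/N}\,W,\qquad W=(8N)^{-1/2}\sum_j(-1)^jK_je_j.$$
Under $\mathcal P$, the normal part of $W$ is
$$W_0=(8N)^{-1/2}\sum_j(-1)^j\{(K_j-K_{j+1})A_j+(K_j+K_{j+1})B_j\},$$
and $\operatorname{Var}W_0\to\int K^2$. The coefficients of $W$ on the array are bounded by $N^{-1/2}$ and have $\ell^2$ norm at most 1. So each noise vector contributes variance at most $1/N$. By Young's inequality, all of them together contribute at most $\zeta^2$. Thus $1/2\le\operatorname{Var}W\le2$ and $\rho_n^2\asymp1/N$.

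It follows that (A1)-(A5) hold with $\theta=0.99$, $p=\lfloor n^{2/3}\rfloor$ and $q=\lfloor n^{1/3}\rfloor$. Here $\xi_{1n}\asymp\xi_{2n}\asymp n^{-97/300}$ and $\xi_{3n}=0$, so the right side of (2.1) is $O(n^{-1/10})$.

*The lower bound.* Let $\lambda^2=5000\log N$. Under every $\mathcal P_{m,s}$, Lemma 5.2(3) shows that $Ee^{i\lambda W}$ is a product of nonnegative factors.

Suppose that $2^m=N$ and that some interval $I$ of the partition has its right endpoint within $\zeta^2N$ of $n/2$. These choices of $(m,s)$ have probability at least $c(\log N)^{-2}$. Let $Z_I$ be the variable $Z$ of this interval. For the appropriate sign, Riemann sums give
$$\|W_0\mp Z_I\|_2\le\sup_{|x|\le\zeta^2}\|K-1_{[x,x+1]}\|_{L^2}+o(1)\le3\zeta.$$

Apply the second bound of Lemma 5.2(3) on $I$, and the first on the other intervals. The factors $\hat J$, over all scales and intervals, have product at least $e^{-\zeta^2\lambda^2}$. Indeed, $E\cos X\ge1-EX^2/2\ge e^{-EX^2}$ whenever $EX^2\le1$. Under the mixture we therefore get, for large $n$,
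$$E\cos\lambda W\ge c(\log N)^{-2}\lambda^{-3}e^{-11\zeta^2\lambda^2/2}\ge n^{-1/1000}.$$

Put $u=\lambda\sqrt{\operatorname{Var}W}$, so that $\lambda W=uU_n$ and $e^{-u^2/2}\le N^{-1250}$. Integration by parts and Chebyshev's inequality give
$$|E\cos uU_n-e^{-u^2/2}|\le u\int\min(\Delta_n,y^{-2})\,dy=4u\sqrt{\Delta_n}.$$
Hence $\Delta_n\ge cn^{-1/500}/\log n\ge n^{-1/100}$ for large $n$. □

**Remark 5.1** Repeated design points are allowed in [6], but the example does not depend on them. For each $n$, the weights, $\rho_n$ and $E\cos uU_n$ are continuous in the design, so the repeated points can be moved slightly apart.
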